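\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ystar}{Y^{\star}}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\PADSL}{\textsc{PA-DSL}}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Asymptotic Normality for \\
Partially Adjudicated Design-Based Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regressions on machine-labeled data can be corrected with a human audit, even when the auditors make mistakes and an expert checks only part of their work. Chew and Williams (2026) showed that their estimator for this design, \PADSL{}, is design-valid and asymptotically normal. We give a short, self-contained proof of their full result. The main step is to bound the linearization error of the logistic score by the score itself. The bound holds at every root of the estimating equation, for arbitrary real responses. It removes the need for a preliminary consistency proof, a uniform law of large numbers, or a fixed-point theorem. The proof uses only two moments of the covariates and allows the nuisance estimates to have a misspecified limit.
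\end{abstract}

\section{Introduction}
\label{sec:intro}

Labels produced by a classifier can bias a downstream regression. A probability sample of trusted labels removes the bias, as in Design-Based Supervised Learning (DSL) and prediction-powered inference \citep{egami2023,angelopoulos2023}. When the audit labels are noisy too, the correction can be applied twice. This gives the Partially Adjudicated DSL (\PADSL{}) estimator of \citet{chew2026}, a two-stage form of augmented inverse probability weighting \citep{robins1994}. Their Proposition~1 states that its score is unbiased, that its logistic coefficients are asymptotically linear and normal, and that its sandwich variance is consistent.

Their proof identifies the two population nuisance regressions, computes conditional means at each tier, and bounds a cross-fitting remainder. It then passes from the score to the coefficients by appeal to a standard mean-value expansion. Written out, that last step requires a root to exist, the root to be consistent, and the Hessian to converge at random intermediate points. Established alternatives use an argmin lemma for convex processes \citep{hjort1993}, a contraction on a small ball \citep{kuchibhotla2018}, or a self-concordant analysis of Newton's method \citep{bach2010}.

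This paper replaces that step with one inequality. Let $S$ and $H_N$ be the empirical score and information at the target $\beta_0$, and let $L$ be the largest covariate norm in the sample. Every root $\hat\beta$, however far from $\beta_0$, satisfies
\begin{equation}
  \boxed{\;\bigl\|S-H_N(\hat\beta-\beta_0)\bigr\|
  \;\le\; L\,\|S\|\,\|\hat\beta-\beta_0\|.\;}
  \label{eq:key}
\end{equation}
The right side is linear in the estimation error, and its coefficient is $L\|S\|=o_p(N^{1/2})\,O_p(N^{-1/2})=o_p(1)$. Consistency, the rate and the expansion therefore follow together. The inequality takes a few lines to prove, from the scalar mean value theorem and the identity $\sigma'=\sigma(1-\sigma)$ for the logistic function.

\paragraph{Contributions.}
First, we prove every assertion of Proposition~1 of \citet{chew2026} from calculus, elementary probability, the law of large numbers and the i.i.d.\ central limit theorem. Second, we do so under weaker hypotheses: two moments replace $2+\delta$, the sampling probabilities may reach one, and the nuisance limit need not be correct. Third, reading \eqref{eq:key} in the other direction shows that their stability condition for shared folds is necessary as well as sufficient.

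\section{Setup: Nested Sampling and the Logistic Target}
\label{sec:setup}

\paragraph{Observed data.}
The model is that of \citet{chew2026}. There are $N$ i.i.d.\ units, each with a latent label $\Ystar\in\{0,1\}$ and an observed record $W$. The record always contains $B=(Q,X)$, where $Q$ is a surrogate score and $X\in\R^{p+1}$ is a covariate vector, together with a binary audit indicator $R$. An audit ($R=1$) reveals a vector $Z$, consisting of $B$ and the coder labels or other audit information, and a binary adjudication indicator $V$. An adjudication ($RV=1$) reveals a label $A$. The probabilities
\[
  \pi=\pi(B)=\PR(R=1\mid B),\qquad \rho=\rho(Z)=\PR(V=1\mid R=1,Z)
\]
are known. Unobserved entries are set to zero, and any term with a factor $R$ is read as zero when $R=0$.

\paragraph{Target estimand.}
Let $\sigma(u)=1/(1+e^{-u})$. The target $\beta_0$ and its information matrix $H$ are given by
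\begin{equation}
  \E\bigl[X\{\Ystar-\sigma(X^\top\beta_0)\}\bigr]=0,
  \qquad
  H=\E\bigl[XX^\top\sigma'(X^\top\beta_0)\bigr].
  \label{eq:target}
\end{equation}
The logistic model may be misspecified. We write $P_N$ for the average over the $N$ units, and $\|\cdot\|$ for the Euclidean or operator norm.

\paragraph{Identifying assumptions.}
For some constant $c\in(0,1]$, the design satisfies the following.

\begin{assumption}[Audit]\label{ass:audit}
$R\indep\Ystar\mid B$, and $\pi\ge c$.
\end{assumption}

\begin{assumption}[Adjudication]\label{ass:adj}
$V\indep\Ystar\mid(R=1,Z)$, and $\rho\ge c$.
\end{assumption}

\begin{assumption}[Correctness]\label{ass:correct}
$A=\Ystar$ whenever $RV=1$.
\end{assumption}

The fourth assumption of \citet{chew2026} says that coder labels are observed on audited units and are otherwise unrestricted. It is already part of the description above.

\section{Estimator: Construction and Limit Theory}
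\label{sec:estimator}

\paragraph{Step 1 --- Pseudo-outcome.}
For a pair of nuisance functions $\eta=(\mu,g)$, put
\begin{equation}
  M(\mu)=\mu(Z)+\frac{V}{\rho}\{A-\mu(Z)\},
  \qquad
  \Yt(\eta)=g(B)+\frac{R}{\pi}\{M(\mu)-g(B)\}.
  \label{eq:pseudo}
\end{equation}
The estimating function is $m(W;\beta,\eta)=X\{\Yt(\eta)-\sigma(X^\top\beta)\}$.

\paragraph{Step 2 --- Cross-fitting.}
Split the units, independently of the data, into a fixed number of folds $\mathcal F_1,\dots,\mathcal F_K$. For $i\in\mathcal F_k$, the \emph{leakage-free} estimator uses $\Yt_i=\Yt_i(\hat\eta^{(-k)})$, where the pair $\hat\eta^{(-k)}=(\hat\mu^{(-k)},\hat g^{(-k)})$ is trained without any data from $\mathcal F_k$.

The \emph{shared-partition} estimator keeps $\hat\mu^{(-k)}$ but uses an outer fit $\hat g_{\mathrm{sp}}^{(-k)}$ whose training responses may depend on $\mathcal F_k$. The stability condition of \citet{chew2026} is
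\begin{equation}
  \frac1{\sqrt N}\sum_{k=1}^K\sum_{i\in\mathcal F_k}
  X_i\Bigl(1-\frac{R_i}{\pi_i}\Bigr)
  \bigl\{\hat g_{\mathrm{sp}}^{(-k)}(B_i)-\hat g^{(-k)}(B_i)\bigr\}=o_p(1).
  \tag{SP}\label{eq:sp}
\end{equation}

\paragraph{Step 3 --- Coefficients and standard errors.}
The estimate $\hat\beta$ solves
\begin{equation}
  P_N\bigl[X\{\Yt-\sigma(X^\top\hat\beta)\}\bigr]=0,
  \label{eq:root}
\end{equation}
and is set to zero if there is no solution. With $\hat m_i=X_i\{\Yt_i-\sigma(X_i^\top\hat\beta)\}$, the sandwich is built from $\hat H=P_N[XX^\top\sigma'(X^\top\hat\beta)]$ and $\hat\Omega=P_N[\hat m\hat m^\top]$.

\paragraph{Nuisance convergence.}
Following Appendix~B of \citet{chew2026}, we measure nuisance error in an $X$-weighted $L^2$ norm,
\[
  \|(\mu,g)\|_X^2=\E\bigl[\|X\|^2\{g(B)^2+R\,\mu(Z)^2\}\bigr].
\]
The expectation is over a new unit, with the functions held fixed. For clipped predictions, ordinary $L^2$ convergence is enough (Appendix~\ref{appx:conditions}).

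\begin{proposition}[Design validity and asymptotic normality]
\label{prop:main}
Let Assumptions~\ref{ass:audit}--\ref{ass:correct} hold, with $\E\|X\|^2<\infty$ and $H$ nonsingular.
\begin{enumerate}[label=\textup{(\alph*)}, itemsep=2pt]
\item $\E[m(W;\beta_0,\eta)]=0$ for every fixed $\eta$ for which the score is integrable.
\end{enumerate}
Suppose also that $\|\hat\eta^{(-k)}-\bar\eta\|_X=o_p(1)$ for each $k$, where $\bar\eta$ is a fixed pair with $\|\bar\eta\|_X<\infty$. Put $\bar m=m(W;\beta_0,\bar\eta)$. Then $\Omega=\E[\bar m\bar m^\top]=\operatorname{Var}(\bar m)$ is finite, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}, start=2, itemsep=2pt]
\item For the leakage-free estimator, \eqref{eq:root} has exactly one solution with probability tending to one, and
\begin{equation}
  \sqrt N(\hat\beta-\beta_0)
  =H^{-1}\frac1{\sqrt N}\sum_{i=1}^N\bar m_i+o_p(1)
  \rightsquigarrow\mathcal N(0,H^{-1}\Omega H^{-1}).
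  \label{eq:expansion}
\end{equation}
\item For the same estimator, $\hat H^{-1}\hat\Omega\hat H^{-1}\to H^{-1}\Omega H^{-1}$ in probability.
\item Under \eqref{eq:sp}, part \textup{(b)} holds for the shared-partition estimator.
\end{enumerate}
\end{proposition}

Proposition~1 of \citet{chew2026} is the case $\bar\eta=(\mu_0,g_0)$, where $\mu_0(Z)=\E[A\mid Z,RV=1]$ and $g_0(B)=\E[\mu_0(Z)\mid B,R=1]$. Both functions take values in $[0,1]$, so $\|\bar\eta\|_X<\infty$. No other property of them is needed. Appendix~\ref{appx:proof} contains the whole proof.

\section{Discussion}
\label{sec:discussion}

\paragraph{Where the proof is simpler.}
The usual Taylor remainder is quadratic in $\hat\beta-\beta_0$, so it becomes useful only after that difference is known to be small. The remainder in \eqref{eq:key} needs no such preparation, because the estimating equation turns one of the two factors into $S$. Limit theorems are then applied only to i.i.d.\ averages at the single point $\beta_0$.

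The sampling argument also shortens. We condition on the latent label, so each correction averages to $\Ystar$ itself and the nuisance regressions never have to be identified. The cross-fitting error is a difference of two unbiased scores, so it needs no separate centering calculation.

\paragraph{Relation to earlier arguments.}
Averaging out sampling indicators in reverse order is standard for monotone missing data \citep{robins1994,tsiatis2006}. The foldwise variance bound is the usual cross-fitting argument \citep{chernozhukov2018}, and \citet{chew2026} use it too. \citet{egami2023} already allow a misspecified nuisance in single-stage DSL.

The closest antecedent of \eqref{eq:key} is \citet{bach2010}, who exploited the bound $|\sigma''|\le\sigma'$. His Proposition~2 gives existence of the minimizer and a one-step approximation when the score is small, and could be used here. It rests on exponential Taylor bounds for the loss and its first two derivatives, followed by an analysis of the Newton step. Our scalar inequality \eqref{eq:scalar} expresses the same property of $\sigma$, and one side of it is the secant bound of \citet[Lemma~9]{faury2020}. \citet{jun2021} use that lemma to control the error in the fitted linear predictors. The step we add is to keep the bound in the form \eqref{eq:scalar}, whose right side can be averaged exactly by means of the estimating equation.

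\paragraph{Scope and limitations.}
Inequality \eqref{eq:key} uses the shape of the logistic link, whereas the methods of \citet{hjort1993} and \citet{kuchibhotla2018} cover many other losses. Like the original proof, ours takes the folds to be independent of the data and does not verify \eqref{eq:sp} for any particular learner.

\appendix

\section{Design Validity, Expansion, and Variance}
\label{appx:proof}

\paragraph{Notation.}
This appendix proves Proposition~\ref{prop:main}. Write $\Delta=\hat\beta-\beta_0$ and
\[
  S=P_N\bigl[X\{\Yt-\sigma(X^\top\beta_0)\}\bigr],\qquad
  H_N=P_N\bigl[XX^\top\sigma'(X^\top\beta_0)\bigr],\qquad
  L=\max_{i\le N}\|X_i\|.
\]

\paragraph{Design validity.}
By Assumption~\ref{ass:correct}, we may replace $A$ by $\Ystar$ in \eqref{eq:pseudo}. Average $m(W;\beta_0,\eta)$ over $V$ given $(R,Z,\Ystar)$. By Assumption~\ref{ass:adj}, this replaces $V/\rho$ by $1$ on audited units, and hence $M(\mu)$ by $\Ystar$. Next average over $R$ given $(B,\Ystar)$. By Assumption~\ref{ass:audit}, this replaces $R/\pi$ by $1$. What remains is $X\{\Ystar-\sigma(X^\top\beta_0)\}$, which has mean zero by \eqref{eq:target}. This proves (a).

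\paragraph{The cross-fit score.}
The coefficients of $g(B)$, $R\mu(Z)$ and $A$ in $\Yt(\eta)$ are at most $c^{-2}$ in absolute value. In particular $\E\|\bar m\|^2<\infty$, and $\E\bar m=0$ by (a).

Let $e_i=X_i\{\Yt_i-\Yt_i(\bar\eta)\}$. Let $\E_k$ denote expectation given the partition and $\hat\eta^{(-k)}$. With probability tending to one, $\|\hat\eta^{(-k)}\|_X<\infty$. On that event the $e_i$, $i\in\mathcal F_k$, are conditionally i.i.d., and they are centered by (a) applied to $\hat\eta^{(-k)}$ and to $\bar\eta$. Hence
\[
  \E_k\Bigl\|\frac1{\sqrt N}\sum_{i\in\mathcal F_k}e_i\Bigr\|^2
  =\E_k\Bigl[\frac1N\sum_{i\in\mathcal F_k}\|e_i\|^2\Bigr]
  \le 2c^{-4}\|\hat\eta^{(-k)}-\bar\eta\|_X^2=o_p(1).
\]
For $U\ge0$, Markov's inequality gives $\PR(U>\epsilon)\le\E\min\{1,\E_kU/\epsilon\}$, so $\E_kU=o_p(1)$ implies $U=o_p(1)$. Summing over the $K$ folds gives $P_N\|e\|^2=o_p(1)$ and $\sqrt N P_Ne=o_p(1)$. The latter says that
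\begin{equation}
  \sqrt N\,S=\sqrt N\,P_N\bar m+o_p(1).
  \label{eq:score}
\end{equation}

\paragraph{The score bounds its own linearization error.}
This paragraph and the next are deterministic, and hold for arbitrary real responses $\Yt_i$. Since $\sigma'=\sigma(1-\sigma)$ and $0<\sigma<1$,
\begin{equation}
  |\sigma'(v)-\sigma'(u)|
  =|\sigma(v)-\sigma(u)|\,|1-\sigma(u)-\sigma(v)|
  \le|\sigma(v)-\sigma(u)|.
  \label{eq:lip}
\end{equation}
Let $d=\sigma(u+t)-\sigma(u)$. Then $d=t\sigma'(v)$ for some $v$ between $u$ and $u+t$. As $\sigma$ is increasing, $|\sigma(v)-\sigma(u)|\le|d|$, and $d$ has the sign of $t$. So \eqref{eq:lip} gives
\begin{equation}
  |d-t\sigma'(u)|\le td.
  \label{eq:scalar}
\end{equation}
For $h\in\R^{p+1}$, apply this with $u_i=X_i^\top\beta_0$ and $t_i=X_i^\top h$, and put $F(h)=P_N[Xd]$. Then
\begin{equation}
  \|F(h)-H_Nh\|
  =\bigl\|P_N[X\{d-t\sigma'(u)\}]\bigr\|
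  \le L\,P_N[td]=L\,h^\top F(h).
  \label{eq:global}
\end{equation}
The estimating equation \eqref{eq:root} is $F(\Delta)=S$. Substituting it into \eqref{eq:global} proves \eqref{eq:key}.

\paragraph{Existence and uniqueness of the root.}
Let $\lambda$ be the smallest eigenvalue of $H_N$, and suppose $L\|S\|<\lambda$. The map $F(h)-S$ is the gradient of
\[
  \ell(h)=P_N\bigl[\log(1+e^{X^\top(\beta_0+h)})-\Yt X^\top h\bigr].
\]
Because $\lambda>0$, the $X_i$ span $\R^{p+1}$, so $\ell$ is strictly convex and there is at most one root. On the sphere $\|h\|=r$, \eqref{eq:global} gives $\lambda r^2\le h^\top H_Nh\le(1+Lr)\,h^\top F(h)$, whence
\[
  h^\top\nabla\ell(h)\ge r\Bigl(\frac{\lambda r}{1+Lr}-\|S\|\Bigr)>0
  \qquad\text{for large } r.
\]
The minimum of $\ell$ over such a ball is therefore attained in its interior, and gives a root.

\paragraph{Asymptotic expansion.}
The law of large numbers gives $H_N\to H$ in probability, and $H$ is positive definite. By \eqref{eq:score} and the central limit theorem, $S=O_p(N^{-1/2})$. Also $L=o_p(N^{1/2})$, because
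\[
  \PR(L>\epsilon\sqrt N)\le N\,\PR(\|X\|>\epsilon\sqrt N)
  \le\epsilon^{-2}\,\E\bigl[\|X\|^2\one\{\|X\|>\epsilon\sqrt N\}\bigr]\to0.
\]
Thus $L\|S\|=o_p(1)$, and a unique root exists with probability tending to one. On that event, \eqref{eq:key} gives
\[
  \|\Delta-H^{-1}S\|
  \le\|H^{-1}\|\bigl(L\|S\|+\|H_N-H\|\bigr)\|\Delta\|=o_p(1)\,\|\Delta\|.
\]
When the $o_p(1)$ factor is below $1/2$, this forces $\|\Delta\|\le2\|H^{-1}S\|$. The right side is therefore $o_p(N^{-1/2})$. Together with \eqref{eq:score} and the central limit theorem, this proves (b).

\paragraph{Sandwich variance.}
Take $d_i=\sigma(X_i^\top\hat\beta)-\sigma(X_i^\top\beta_0)$, so that $D=\max_i|d_i|\le L\|\Delta\|=o_p(1)$. By \eqref{eq:lip}, $\|\hat H-H_N\|\le D\,P_N\|X\|^2=o_p(1)$. Since $\hat m_i-\bar m_i=e_i-X_id_i$,
\[
  s^2:=P_N\|\hat m-\bar m\|^2\le2P_N\|e\|^2+2D^2P_N\|X\|^2=o_p(1).
\]
The Cauchy--Schwarz inequality gives $\|\hat\Omega-P_N[\bar m\bar m^\top]\|\le s^2+2s(P_N\|\bar m\|^2)^{1/2}=o_p(1)$. By the law of large numbers, $\hat H\to H$ and $\hat\Omega\to\Omega$ in probability. This proves (c).

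\paragraph{Shared-partition cross-fitting.}
Replacing $\hat g^{(-k)}$ by $\hat g_{\mathrm{sp}}^{(-k)}$ leaves $H_N$ and $L$ unchanged, and adds exactly the left side of \eqref{eq:sp} to $\sqrt N S$. So \eqref{eq:score} still holds. That was the only property of the responses used to obtain (b), and (d) follows. \qed

\section{The Stability Condition and the Choice of Norm}
\label{appx:conditions}

The remarks below concern the hypotheses. The proof above does not use them.

\paragraph{Condition (SP) is necessary.}
Suppose that, for some responses, a root exists with probability tending to one and satisfies \eqref{eq:expansion}. Then $L\|\Delta\|=o_p(1)$, so \eqref{eq:key} reads $\|S-H_N\Delta\|\le o_p(1)\|S\|$. Hence $\|S\|\le2\|H_N\Delta\|$ with probability tending to one, and $S=H\Delta+o_p(N^{-1/2})$. This is \eqref{eq:score}. The expansions \eqref{eq:expansion} and \eqref{eq:score} are thus equivalent. Under the hypotheses of part (b), the leakage-free score satisfies \eqref{eq:score}. The shared-partition estimator therefore satisfies (b) if and only if \eqref{eq:sp} holds.

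\paragraph{Unweighted convergence suffices for bounded fits.}
Let $\|(\mu,g)\|_2^2=\E[g(B)^2+R\,\mu(Z)^2]$. If both components of $\eta-\bar\eta$ are bounded in absolute value by a constant $C$, then for every $a>0$,
\[
  \|\eta-\bar\eta\|_X^2\le a^2\|\eta-\bar\eta\|_2^2
  +2C^2\,\E\bigl[\|X\|^2\one\{\|X\|>a\}\bigr].
\]
Take $\eta=\hat\eta^{(-k)}$, and let $N\to\infty$ and then $a\to\infty$. Unweighted convergence in probability implies the weighted convergence that Proposition~\ref{prop:main} requires. This covers predictions clipped to $[0,1]$, as in the implementation of \citet{chew2026}.

\paragraph{The weight is needed in general.}
For unbounded fits, unweighted convergence is not enough, even if $X$ has moments of all orders. Let $X=(1,T)^\top$ with $T$ standard normal. Let $\Ystar$, $R$ and the adjudication decision be fair coins, independent of each other and of $T$, and let $Q$ and the coder labels be constant. Then $\beta_0=0$, $H=I/4$ and $\mu_0=g_0=1/2$. For $N\ge3$, define $\tau_N$ by $\PR(T>\tau_N)=1/N$, and in every fold use
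\[
  \hat\mu=\tfrac12,\qquad
  \hat g=\tfrac12+\frac{\sqrt N}{\tau_N}\one\{T>\tau_N\}.
\]
With $\bar\eta=(\mu_0,g_0)$, the unweighted error is $1/\tau_N\to0$. However, the second coordinate of $\sqrt N(S-P_N\bar m)$ is
\[
  \sum_{i=1}^N(1-2R_i)\frac{T_i}{\tau_N}\one\{T_i>\tau_N\}.
\]
Its absolute value exceeds $1$ whenever exactly one $T_i$ exceeds $\tau_N$, an event whose probability tends to $e^{-1}$. So \eqref{eq:score} fails, and by the equivalence above so does (b).

\end{document}
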